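# Exact sublinear rates of CGP algorithms with moderate inertia for constrained, locally Lipschitz, subanalytic monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient projection (CGP) algorithms for constrained monotone equations differ in their conjugate coefficients, restart rules, and inertial steps. We determine which orders of convergence these choices can produce. The equation is assumed to be solvable, monotone, locally Lipschitz, and subanalytic. No error bound or constraint qualification is required. For all directions with the sufficient descent and trust-region properties, and for inertia below an explicit bound, we prove the following: (i) every run either converges linearly or has an error between two positive multiples of $k^{-q}$, where $q$ is rational; (ii) at a given solution in $\mathbb R^n$, the exponent $q$ belongs to a set of at most $2n$ numbers that does not depend on the algorithm, and the bound $2n$ is sharp; (iii) if the solution is unique and this set is non-empty, then from an open set of initial points every choice of directions and inertial steps gives the slowest of these rates; and (iv) at an interior solution of a real analytic equation, only $q=1/2,1/4,1/6,\dots$ can occur. For larger safeguarded inertia, the classification holds for every run whose error is not $O(k^{-1/2})$. Statement (i) and the bound $2n$ also hold for subanalytic averaged iterations with a fixed point.

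**Keywords:** monotone equations; conjugate gradient projection method; inertial scheme; exact convergence rate; subanalytic mapping

**Mathematics Subject Classification:** 65K05, 90C56, 47H05, 32B20

## 1. Introduction

We study the constrained nonlinear monotone equation (CNME)

$$G(x)=0,\qquad x\in\mathcal D,\tag{1.1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is monotone and $\mathcal D\subseteq\mathbb R^n$ is closed and convex.

CGP algorithms combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2], which Wang et al. [3] adapted to constraints. Xia and Li [1] used a hybrid coefficient, a restart strategy, and an inertial step of the type introduced by Alvarez and Attouch [4]. They proved convergence for continuous monotone $G$, without a rate. Hamiss et al. [5] obtained a convergence result of the same kind for a spectral direction. Such modifications are meant to increase speed. It is therefore natural to ask how fast a run actually converges on a given equation, and whether the modifications can change the answer.

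The general rate theory provides upper bounds. A Lipschitz error bound gives linear convergence; see, for example, [6]. Under Hölder error bounds, Li and Mordukhovich [7] and Borwein et al. [8] obtained sublinear upper bounds for proximal and averaged iterations. Upper bounds cannot show that one direction is as slow as another.

Two-sided estimates are known in more special settings. Bauschke et al. [9] treated low-dimensional model problems, and Ochiai et al. [10] treated certain alternating projections. For gradient flows of analytic functions, Kurdyka et al. [11] found a finite set of characteristic exponents, and Choi and Hung [12] classified the rates. These last two works are the closest in spirit to ours, but they depend on a potential function. Equation (1.1) need not have one, and its iterates can spiral forever.

We assume that (1.1) is solvable, that $G$ is locally Lipschitz, and that $G$ and $\mathcal D$ are subanalytic. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$. These constants may depend on the run. Under the inertia bound (I1) of Section 2, our contributions are as follows:

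♦ Every run converges to a solution $\bar x$, either linearly or with $\|x_k-\bar x\|\asymp k^{-q}$. The exponent lies in a set $Q(\bar x)$ of at most $2n$ rational numbers, determined by $G$, $\mathcal D$, and $\bar x$ alone (Theorem 1).

♦ If the solution is unique and $Q(\bar x)\ne\emptyset$, then on an open set of initial points no permitted choice of directions, restarts, or inertial steps avoids the smallest exponent (Theorem 2).

♦ If $G$ is analytic near $\bar x\in\operatorname{int}\mathcal D$, then $Q(\bar x)\subseteq\{1/2,1/4,\dots\}$. For an unconstrained cubic system in any dimension, every run is either linear or of exact order $k^{-1/2}$ (Theorem 3).

Theorem 1 also covers all the inertial parameters of [1], with "linear" replaced by $O(k^{-1/2})$. Theorem 4 gives the classification for subanalytic averaged iterations.

## 2. Motivation and algorithm

The convergence proof in [1], like many others, uses only two properties of the direction $d_k$ computed at a point $y_k$. These are the sufficient descent and trust-region properties

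$$G(y_k)^Td_k\le-\alpha_1\|G(y_k)\|^2,\qquad \|d_k\|\le\alpha_2\|G(y_k)\|.\tag{2.1}$$

To cover all conjugate coefficients and restart rules with these properties at once, we leave $d_k$ otherwise arbitrary.

**Algorithm 1** Inertial CGP framework

**Step 0.** Choose $\alpha_2\ge\alpha_1>0$, $\varsigma,\sigma>0$, $\rho\in(0,1)$, $\kappa_2>\kappa_1>0$, $\gamma\in(0,2)$, $\tau\in[0,1)$, and $x_{-1}=x_0\in\mathbb R^n$. Repeat Steps 1–4 for $k=0,1,\dots$.

**Step 1.** Choose $\tau_k\in[0,\tau]$ and put $y_k=x_k+\tau_k(x_k-x_{k-1})$.

**Step 2.** Choose any $d_k$ satisfying (2.1).

**Step 3.** Put $z_k=y_k+t_kd_k$, where $t_k$ is the largest $t\in\{\varsigma,\varsigma\rho,\varsigma\rho^2,\dots\}$ such that

$$-G(y_k+td_k)^Td_k\ge\sigma t\min\{\kappa_2,\max\{\|G(y_k+td_k)\|,\kappa_1\}\}\|d_k\|^2.\tag{2.2}$$

**Step 4.** Put

$$x_{k+1}=\mathcal P_{\mathcal D}[y_k-\gamma\vartheta_kG(z_k)],\qquad \vartheta_k=\frac{G(z_k)^T(y_k-z_k)}{\|G(z_k)\|^2},$$

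where $\mathcal P_{\mathcal D}$ is the projection onto $\mathcal D$. If $G(y_k)=0$, use $\vartheta_k=1$.

The line search terminates by (2.1) and continuity. We omit the stopping tests and call the resulting infinite sequence a *run*. We consider two alternative conditions on the inertia:

**(I1)** Moderate inertia: $\tau/(1-\tau)^4<1-\gamma/2$.

**(I2)** Safeguarded inertia: $\tau_k\|x_k-x_{k-1}\|^2\le k^{-2}$ for all $k\ge1$.

**Remark 1.** The direction of [1] satisfies (2.1), by the proofs of Lemmas 1 and 5 there. That algorithm always satisfies (I2). Its experimental parameters $\tau=0.015$ and $\gamma=1.55$ also satisfy (I1).

For $G(x)=x^p$ on the line, with $p\ge3$ odd, short steps give the rate $k^{-1/(p-1)}$. In higher dimensions, we assign an order of vanishing to each direction of approach to a solution. The main task is to show that all limiting directions of a run have the same order.

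## 3. Theoretical analysis

We use the following assumptions.

**Assumption A1:** The solution set $\mathcal D_*$ of (1.1) is non-empty.

**Assumption A2:** $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

**Assumption A3:** $G$ is locally Lipschitz, and the graph of $G$ and the set $\mathcal D$ are subanalytic.

For example, A3 holds if $\mathcal D$ is semialgebraic and $G$ is either real analytic or locally Lipschitz and semialgebraic.

"Definable" will mean definable in the o-minimal structure $\mathbb R_{\rm an}$. Bounded subanalytic sets are definable, and so are the sets obtained from them by first-order formulas [14]. We need the following published result.

**Uniform asymptotics** ([14, Section 5], [15]). *Let $\Phi(a,t)$ be a definable real function of a parameter $a\in Z\subseteq\mathbb R^m$ and of $t\in(0,t_0)$. There is a finite set of rational numbers such that, for each $a\in Z$, either $\Phi(a,t)=0$ for all small $t$, or $\Phi(a,t)/t^p$ has a finite non-zero limit as $t\downarrow0$ for some $p$ in that set.*

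Standard facts on monotone and averaged operators, including Minty's theorem, can be found in [16].

Call a maximal monotone operator $A$ on $\mathbb R^d$ *tame* if $0\in A(0)$ and the set $\{(c,v):v\in A(c),\ \|c\|\le1,\ \|v\|\le1\}$ is definable. In Lemmas 1–4, $A$ is a fixed tame operator. For a unit vector $e$, $\varepsilon\in(0,1)$, and $t\in(0,1/2)$, put

$$\Phi(e,\varepsilon,t)=\min\big(\{t\}\cup\{\|v\|:v\in A(c),\ \|c-te\|\le\varepsilon t\}\big).$$

The minimum exists because the graph of $A$ is closed. Let $\omega(e,\varepsilon)$ be the exponent of $\Phi(e,\varepsilon,t)$ as $t\downarrow0$, or $\infty$ if this function vanishes for small $t$. By uniform asymptotics, only finitely many values occur. The finite ones are rational and at least $1$. Define the *order* of $e$ by

$$\omega(e)=\min_{0<\varepsilon<1}\omega(e,\varepsilon).$$

A number $p\in(1,\infty)$ is *characteristic* if there is a unit vector $e$ with

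$$\omega(e)=p\quad\text{and}\quad e^Tf\le0\ \text{ for every unit vector $f$ with }\omega(f)>p.\tag{3.1}$$

**Lemma 1.** *Let $e$ be a unit vector and $1\le p<\infty$.*

*(a) If $\omega(e)\ge p>1$, then for each $\varepsilon\in(0,1)$ there is $C_\varepsilon>0$ such that, for all small $t>0$, some pair $v\in A(c)$ satisfies $\|c-te\|\le\varepsilon t$ and $\|v\|\le C_\varepsilon t^p$.*

*(b) If $t_m\downarrow0$, $v_m\in A(c_m)$, $c_m/t_m\to e$, and $\|v_m\|=o(t_m^p)$, then $\omega(e)>p$.*

*(c) The set $K_p=\{e:\|e\|=1,\ \omega(e)\ge p\}$ is closed.*

*(d) There are at most $2d$ characteristic numbers.*

*Proof.* Parts (a) and (b) follow directly from the definition of the exponents.

For (c), choose $\varepsilon$ with $\omega(e,\varepsilon)=\omega(e)$. If $\|f-e\|\le\varepsilon/2$, then $\omega(f)\le\omega(f,\varepsilon/2)\le\omega(e,\varepsilon)$. Thus $\omega$ is upper semicontinuous.

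For (d), vectors satisfying (3.1) for distinct $p$ have pairwise non-positive inner products. It is classical that a family of non-zero vectors in $\mathbb R^d$ with this property has at most $2d$ members. Indeed, project the family onto the orthogonal complement of one member. At most one other member becomes zero, and the inner products remain non-positive, so induction applies. □

The next definition contains everything that we need from an algorithm. It is a discrete, perturbed form of the inequality defining Bénilan's integral solutions [17].

Fix $\Gamma\ge1$. A sequence $\{\xi_k\}\subseteq\mathbb R^d$ is *admissible with constant $\Gamma$* if there are $\Lambda_k\in[1/\Gamma,\Gamma]$ and $R_k\ge0$ such that $\|\xi_{k+1}-\xi_k\|\le\Gamma R_k$ and, whenever $v\in A(c)$,

$$\|\xi_{k+1}-c\|^2\le\|\xi_k-c\|^2-\Lambda_kv^T(\xi_k-c)-R_k^2+\Gamma R_k\sqrt{\|v\|(\|c\|+\|v\|)}.\tag{3.2}$$

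Every tail of an admissible sequence is admissible with the same constant. Write $r_k=\|\xi_k\|$ and $\hat\xi_k=\xi_k/r_k$. Taking $c=v=0$ gives

$$R_k^2\le r_k^2-r_{k+1}^2.\tag{3.3}$$

In particular, $r_k$ is non-increasing. Maximizing the right side of (3.2) over $R_k$ and summing gives, for $i\le j$,

$$\|\xi_j-c\|^2\le\|\xi_i-c\|^2+2\Gamma^2(j-i)\|v\|\,(r_i+\|c\|+\|v\|).\tag{3.4}$$

The following lemma shows that the norm can stall for a long time only near directions of high order.

**Lemma 2.** *Let $1\le p<\infty$. Consider a sequence of admissible sequences with a common constant $\Gamma$, along which $r:=r_0\downarrow0$ and $\hat\xi_0\to e$. Put $N=\lceil r^{1-p}\rceil$. If $r_N/r\to1$, then $\omega(e)>p$.*

*Proof.* Suppose that $\omega(e)\le p$. Decreasing $p$ decreases $N$ and preserves the hypothesis, so we may assume that $p=\omega(e)$. We first prove that

$$\delta:=\max_{0\le j\le N}\|\xi_j-\xi_0\|/r\to0.\tag{3.5}$$

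(i) If $p=1$, then $N=1$, and (3.3) gives $\|\xi_1-\xi_0\|\le\Gamma R_0=o(r)$.

(ii) If $p>1$, fix $\varepsilon,\mu\in(0,1)$. Lemma 1(a) with $t=\mu r$ provides $v\in A(c)$ with $\|c-\mu re\|\le\varepsilon\mu r$ and $\|v\|\le C_\varepsilon(\mu r)^p$. For small $r$, we have $N\le2r^{1-p}$ and $r+\|c\|+\|v\|\le4r$. Hence (3.4) gives, for $j\le N$,

$$2(\xi_0-\xi_j)^Tc\le r^2-r_N^2+16\Gamma^2C_\varepsilon\mu^pr^2.$$

Dividing by $2\mu r^2$, we obtain

$$\limsup\ \max_{j\le N}\frac{(\xi_0-\xi_j)^Te}{r}\le2\varepsilon+8\Gamma^2C_\varepsilon\mu^{p-1}.$$

Let $\mu\downarrow0$, and then $\varepsilon\downarrow0$. The upper limit is therefore at most zero. Since $r_j\le r$, we have $\|\xi_0-\xi_j\|^2\le2(\xi_0-\xi_j)^T\xi_0$. Together with $\xi_0/r\to e$, this proves (3.5).

Next, use Minty's theorem to choose a new pair $v\in A(c)$ with $c+Nv=\xi_0$. Put $\ell=N\|v\|=\|\xi_0-c\|$. Since $v^Tc\ge0$, both $\|c\|$ and $\ell$ are at most $r$. By (3.5),

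$$\sum_{k<N}\Lambda_kv^T(\xi_k-c)\ge\frac{\ell^2}{\Gamma}-\Gamma\delta r^2,\qquad \|\xi_0-c\|^2-\|\xi_N-c\|^2\le2\delta r^2.$$

By (3.3) and the Cauchy–Schwarz inequality,

$$\sqrt{\|v\|(\|c\|+\|v\|)}\sum_{k<N}R_k\le r\sqrt{2/N}\,\sqrt{N(r^2-r_N^2)}=o(r^2).$$

Summing (3.2) now yields $\ell=o(r)$. Thus $c/r\to e$ and $\|v\|=\ell/N=o(r^p)$. Lemma 1(b) gives $\omega(e)>p$, a contradiction. □

We next show that a sequence cannot escape from the directions of high order.

**Lemma 3.** *Let $1<p<\infty$, $K_p\ne\emptyset$, and $0<\varepsilon\le1/14$. There is $\bar r>0$, depending only on $A,\Gamma,p,\varepsilon$, with the following property. If an admissible sequence satisfies $0<r_0\le\bar r$ and $\operatorname{dist}(\hat\xi_0,K_p)\le\varepsilon$, then it never vanishes, and*

$$\sup_k\operatorname{dist}(\hat\xi_k,K_p)\le15\varepsilon,\qquad \liminf_{k\to\infty}k^{1/(p-1)}r_k>0.$$

*Proof.* Write $r=r_0$, and apply Lemma 1(a) to the members of a finite $\varepsilon$-net of $K_p$. For small $r$, we obtain $v\in A(c)$ with

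$$\|c-\xi_0\|\le3\varepsilon r,\qquad \|v\|\le C_\varepsilon r^p\le r,$$

where $C_\varepsilon$ is independent of the sequence. Put $h=7\varepsilon^2/(8\Gamma^2C_\varepsilon)$ and $N=\lfloor hr^{1-p}\rfloor$. For $j\le N$, inequality (3.4) gives $\|\xi_j-c\|\le4\varepsilon r$, and hence $\|\xi_j-\xi_0\|\le7\varepsilon r$. Consequently,

$$r_j\ge r/2,\qquad \operatorname{dist}(\hat\xi_j,K_p)\le15\varepsilon\qquad(j\le N).\tag{3.6}$$

We claim that, if $\bar r$ is small enough, some $i\in[N/2,N]$ satisfies $\operatorname{dist}(\hat\xi_i,K_p)\le\varepsilon$. Otherwise, take counterexamples with $r\downarrow0$. Choose $p'\in[1,p)$ so that $\omega$ has no value in $(p',p)$, and put $N'=\lceil(r/2)^{1-p'}\rceil$.

Since $N/N'\to\infty$, the number of non-overlapping blocks $[i,i+N']$ in $[N/2,N]$ tends to infinity. On one of these blocks, $r_i-r_{i+N'}=o(r)$. By (3.6), we have $r_{i+N'}/r_i\to1$ and $N'\ge\lceil r_i^{1-p'}\rceil$. Lemma 2, applied to the tails starting at $i$, shows that every cluster point of $\hat\xi_i$ has order greater than $p'$. It therefore belongs to $K_p$. This contradiction proves the claim.

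Repeated use of the claim gives indices $0=i_0<i_1<\cdots$ such that $i_{l+1}-i_l\ge(h/4)r_{i_l}^{1-p}$. On $[i_l,i_{l+1}]$, the bounds (3.6) hold with $r=r_{i_l}$. This proves the bound on the directions. If $i_{l+1}\le k\le i_{l+2}$, then $r_{i_l}\le4r_k$, and so

$$k\ge\frac h4r_{i_l}^{1-p}\ge\frac h4(4r_k)^{1-p}.$$

This is the required lower bound. □

**Lemma 4.** *Let $\{\xi_k\}$ be admissible, with $\xi_k\ne0$ for all $k$ and $\xi_k\to0$. All cluster points of $\{\hat\xi_k\}$ have the same finite order $p$.*

*(a) If $p=1$, then $\limsup r_{k+1}/r_k<1$.*

*(b) If $p>1$, then $r_k\asymp k^{-1/(p-1)}$, and every cluster point $e$ of $\{\hat\xi_k\}$ satisfies (3.1).*

*Proof.* Let $p$ be the largest order of a cluster point, attained at $e$.

Suppose that $p=\infty$. Choose a large $k$ with $\|\hat\xi_k-e\|\le1/4$. Then $A$ has a zero $c$ with $\|c-r_ke\|\le r_k/4$. By (3.4),

$$3r_k/4\le\|c\|=\lim_j\|\xi_j-c\|\le\|\xi_k-c\|\le r_k/2,$$

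which is impossible. Hence $p<\infty$.

By Lemma 2 and the maximality of $p$, there is $\eta<1$ such that

$$r_{k+\lceil r_k^{1-p}\rceil}\le\eta r_k\quad\text{for all large }k.$$

If $p=1$, this proves the lemma.

Let $p>1$. Starting from a large $k_0$, put $k_{l+1}=k_l+\lceil r_{k_l}^{1-p}\rceil$. The numbers $r_{k_l}^{1-p}$ increase by a factor of at least $\eta^{1-p}>1$ at each step. Thus $k_{l+1}\le k_0+Cr_{k_l}^{1-p}$ for some $C$. For $k_l\le k\le k_{l+1}$, it follows that $k\le k_0+Cr_k^{1-p}$. Hence $r_k=O(k^{-1/(p-1)})$.

For each $\varepsilon\in(0,1/14]$, Lemma 3 applies to a suitable tail. It gives the matching lower bound. Letting $\varepsilon\downarrow0$ shows that all cluster points lie in $K_p$, so all have order $p$.

Finally, let $\hat\xi_i\to e$ along a subsequence, and let $\omega(f)>p$. Choose finite numbers $p<p_1<p_2\le\omega(f)$. Put $r=r_i$ and $j=i+\lceil r^{1-p_1}\rceil$. The upper bound just proved gives $r_j=o(r)$. For fixed $\varepsilon$, Lemma 1(a) with $t=r/\varepsilon$ provides $v\in A(c)$ with $\|c-(r/\varepsilon)f\|\le r$ and $\|v\|=O(r^{p_2})$. By (3.4),

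$$2(\xi_i-\xi_j)^Tc\le r^2+o(r^2).$$

Dividing by $r^2$ and passing to the limit gives $e^Tf\le3\varepsilon/2$. Since $\varepsilon$ is arbitrary, $e^Tf\le0$. □

We now return to (1.1). For each $c\in\mathbb R^n$, Minty's theorem gives a unique $w(c)$ with $w(c)+G(w(c))=c$. Define

$$\mathcal A(c)=G(w(c))+N_{\mathcal D}(c),$$

where $N_{\mathcal D}$ is the normal cone. The first term is the Yosida approximation of $G$, so $\mathcal A$ is maximal monotone. Let $u=G(w(c))$, $v\in\mathcal A(c)$, and $\bar x\in\mathcal D_*$. Monotonicity gives

$$\|u\|\le\|G(c)\|,\qquad \|u\|^2\le u^T(c-\bar x)\le\|v\|\,\|c-\bar x\|.\tag{3.7}$$

In particular, the zeros of $\mathcal A$ are exactly the solutions of (1.1).

The operator $\mathcal A(\bar x+\cdot)$ is tame. Indeed, for $\|c-\bar x\|\le1$, its definition involves only the restrictions of $G$ and $\mathcal D$ to the ball of radius $2$ about $\bar x$. From now on, $\omega$ denotes its order function, and

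$$Q(\bar x)=\Big\{\frac1{p-1}:\ p\text{ is characteristic for }\mathcal A(\bar x+\cdot)\Big\}.\tag{3.8}$$

This definition does not refer to any algorithm.

For a run of Algorithm 1, put

$$\lambda_k=\gamma\vartheta_k,\qquad a_k=\lambda_kG(z_k),\qquad g_k=y_k-x_{k+1},\qquad b_k=g_k-a_k,\qquad \Delta_k=x_k-x_{k-1}.$$

Then $b_k\in N_{\mathcal D}(x_{k+1})$ and $\Delta_{k+1}=\tau_k\Delta_k-g_k$. The Cauchy–Schwarz inequality gives

$$P_k:=(2/\gamma-1)\|a_k\|^2+\|b_k\|^2\ge(1-\gamma/2)\|g_k\|^2.\tag{3.9}$$

We absorb the inertia by a variable-coefficient version of a substitution familiar from the heavy-ball method [18]:

$$M_k=1+\tau_{k+1}+\tau_{k+1}\tau_{k+2}+\cdots\in\Big[1,\frac1{1-\tau}\Big],\qquad X_k=x_k+\tau_kM_k\Delta_k.$$

Since $M_k=1+\tau_{k+1}M_{k+1}$, we have

$$X_{k+1}=x_{k+1}+(M_k-1)\Delta_{k+1}=X_k-M_kg_k.\tag{3.10}$$

**Lemma 5.** *Suppose that A1–A3 hold. Let $v\in\mathcal A(c)$, $u=G(w(c))$, and $\Lambda_k=2M_k\lambda_k$. Then*

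$$\begin{aligned}\|X_{k+1}-c\|^2\le{}&\|X_k-c\|^2-\Lambda_kv^T(x_{k+1}-c)-P_k+\frac{\tau_{k+1}\|\Delta_{k+1}\|^2}{(1-\tau)^2}\\&+2M_k\|u\|\big(\|a_k\|+\lambda_k\|x_{k+1}-z_k\|\big).\end{aligned}$$

*Proof.* Write $x_{k+1}-c=(z_k-w(c))+(x_{k+1}-z_k-u)$. The monotonicity of $N_{\mathcal D}$ and of $G$ gives

$$\begin{aligned}(g_k-\lambda_kv)^T(x_{k+1}-c)&\ge(a_k-\lambda_ku)^T(x_{k+1}-z_k-u)\\&\ge a_k^T(x_{k+1}-z_k)-\|u\|\big(\|a_k\|+\lambda_k\|x_{k+1}-z_k\|\big).\end{aligned}$$

Since $a_k^T(y_k-z_k)=\|a_k\|^2/\gamma$, we also have $2a_k^T(x_{k+1}-z_k)=P_k-\|g_k\|^2$. Next, (3.10) and $-2g_k^T\Delta_{k+1}\le\|g_k\|^2+\|\Delta_{k+1}\|^2$ imply

$$\|X_{k+1}-c\|^2-\|X_k-c\|^2\le-2M_kg_k^T(x_{k+1}-c)-M_k\|g_k\|^2+M_k(M_k-1)\|\Delta_{k+1}\|^2.$$

Combine these three relations, using $M_k\ge1$ and $M_k(M_k-1)\le\tau_{k+1}/(1-\tau)^2$. □

To account for the remaining inertial term, we add one scalar coordinate. Under (I1), let $B=N_{\{0\}}$ on $\mathbb R$. Under (I2), let $B(s)=s^3$. If both conditions hold, either construction may be used.

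**Lemma 6.** *Suppose that A1–A3 and (I1) or (I2) hold. Then $x_k$ converges to some $\bar x\in\mathcal D_*$. There are $s_k\ge0$ such that $\xi_k=(X_k-\bar x,s_k)$ tends to zero and is admissible for the tame operator $\mathcal A(\bar x+\cdot)\times B$.*

*Under (I1), $s_k$ is a fixed positive multiple of $\|\Delta_k\|$. In that case, for fixed parameters, one constant $\Gamma$ serves for all runs with limit $\bar x$ and $\|x_0-\bar x\|\le1$.*

*Proof.* We first choose $s_k$, $E_k\ge0$, and $\eta>0$ so that

$$s_{k+1}^2-s_k^2+\frac{\tau_{k+1}\|\Delta_{k+1}\|^2}{(1-\tau)^2}-P_k\le-\eta E_k^2.\tag{3.11}$$

(i) Under (I1), choose $\theta$ with $\tau/(1-\tau)^3<\theta<(1-\tau)(1-\gamma/2)$. Then $\theta':=\theta-\tau/(1-\tau)^2>\theta\tau$. Put $s_k^2=\theta'\|\Delta_k\|^2$ and $E_k^2=P_k+\|\Delta_k\|^2$. Inequality (3.11) follows from (3.9) and

$$\|\Delta_{k+1}\|^2\le\tau\|\Delta_k\|^2+\frac{\|g_k\|^2}{1-\tau}.$$

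(ii) Under (I2), put $s_k^2=\big(2+2(1-\tau)^{-2}\big)/(k+1)$ and $E_k^2=P_k+(k+1)^{-2}$. Then (3.11) holds with $\eta=1$.

Below, $C$ denotes constants independent of $k$. In both cases, (3.9) and (3.10) give

$$\|a_k\|+\|g_k\|+\|X_k-x_{k+1}\|+\|X_{k+1}-X_k\|+|s_{k+1}-s_k|\le CE_k.\tag{3.12}$$

For $x_*\in\mathcal D_*$, Lemma 5 with $c=x_*$ and $u=v=0$ yields

$$\|X_{k+1}-x_*\|^2+s_{k+1}^2\le\|X_k-x_*\|^2+s_k^2-\eta E_k^2.\tag{3.13}$$

Thus $E_k\to0$ and $s_k\to0$, and all iterates and trial points lie in one ball. Let $L$ be a Lipschitz constant of $G$ on that ball.

We next bound $\lambda_k$. We may assume that $G(y_k)\ne0$. A rejected step $t$ satisfies

$$\alpha_1\|G(y_k)\|^2-Lt\|d_k\|^2<\sigma\kappa_2t\|d_k\|^2.$$

Hence $t_k\ge t_*:=\min\{\varsigma,\rho\alpha_1/(\alpha_2^2(L+\sigma\kappa_2))\}$. By (2.1) and (2.2),

$$G(z_k)^T(y_k-z_k)\ge\sigma\kappa_1\|y_k-z_k\|^2,\qquad \|y_k-z_k\|\ge t_*\alpha_1\|G(y_k)\|.$$

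Also, $\|G(z_k)\|\le(1+L\varsigma\alpha_2)\|G(y_k)\|$. These inequalities give

$$\frac{\sigma\kappa_1t_*^2\alpha_1^2}{(1+L\varsigma\alpha_2)^2}\le\vartheta_k\le\frac1{\sigma\kappa_1},\qquad \|G(y_k)\|+\|y_k-z_k\|\le C\|a_k\|.\tag{3.14}$$

Thus $\Lambda_k$ is bounded above and away from zero, and $G(y_k)\to0$. By (3.12), any cluster point $\bar x$ of $\{X_k\}$ belongs to $\mathcal D_*$. Taking $x_*=\bar x$ in (3.13) shows that $X_k\to\bar x$, and hence $x_k\to\bar x$.

It remains to verify (3.2). Let $v\in\mathcal A(c)$ and $v'\in B(c')$. Put $\tilde c=(c-\bar x,c')$ and $\tilde v=(v,v')$. Lemma 5, (3.11), (3.12), and (3.14) give

$$\|\xi_{k+1}-\tilde c\|^2-\|\xi_k-\tilde c\|^2+\Lambda_k\tilde v^T(\xi_k-\tilde c)\le-\eta E_k^2+CE_k(\|u\|+\|v\|)+W,$$

where $W=2c'(s_k-s_{k+1})+\Lambda_kv'(s_k-c')$.

Under (I1), we have $c'=0$, so $W\le CE_k|v'|$. Under (I2), we have $v'=c'^3$, $0\le s_k-s_{k+1}\le Cs_k^3$, and $s_k^2\le CE_k$. Young's inequality then gives

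$$W\le C|c'|s_k^3+\tfrac14\Lambda_kc'^2s_k^2\le\tfrac\eta2E_k^2+CE_k\sqrt{|v'||c'|}.$$

Together with (3.7), these estimates prove (3.2) with $R_k=\sqrt{\eta/2}\,E_k$. The bound on $\|\xi_{k+1}-\xi_k\|$ follows from (3.12).

Under (I1), $\xi_0=(x_0-\bar x,0)$. If $\|x_0-\bar x\|\le1$, then (3.13) allows the ball, and hence all the constants, to be chosen independently of the run. □

We can now prove the main result. Linear convergence means R-linear convergence and includes finite termination.

**Theorem 1.** *Suppose that A1–A3 hold. For each $\bar x\in\mathcal D_*$, the set $Q(\bar x)$ consists of at most $2n$ positive rational numbers. Every run of Algorithm 1 satisfying (I1) or (I2) converges to some $\bar x\in\mathcal D_*$, and the following statements hold.*

*(a) Under (I1), either the convergence is linear, or*

$$\|x_k-\bar x\|\asymp k^{-q}\quad\text{for some }q\in Q(\bar x).\tag{3.15}$$

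*(b) Under (I2), either $\|x_k-\bar x\|=O(k^{-1/2})$, or (3.15) holds with $q<1/2$.*

*In the second alternative of (a) or (b), every cluster point $e$ of $(x_k-\bar x)/\|x_k-\bar x\|$ has $\omega(e)=1+1/q$, and $\liminf k^{q+1}\|G(x_k)\|>0$.*

*Proof.* The first assertion follows from Lemma 1(d), and convergence follows from Lemma 6.

For the product operator in Lemma 6, a direction $(e,0)$ has order $\omega(e)$. A direction with non-zero last coordinate has order $1$ under (I1), and order at most $3$ under (I2). If some $\xi_k$ vanishes, then we are in case (I1), and the run stays at $\bar x$ from then on. Otherwise, let $p$ be the order given by Lemma 4.

(i) Under (I1), we have $\|X_k-x_k\|\le Cs_k$. If $p=1$, the convergence is linear. If $p>1$, every cluster point of $\hat\xi_k$ has last coordinate zero. Hence $s_k=o(r_k)$ and $\|X_k-x_k\|=o(r_k)$.

(ii) Under (I2), we have $\|X_k-x_k\|=O(1/k)=o(r_k)$, because $r_k\ge s_k$. If $p\le3$, the error is $O(k^{-1/2})$. If $p>3$, then again $s_k=o(r_k)$.

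In the remaining cases, $\xi_k=(x_k-\bar x,0)+o(r_k)$. Lemma 4(b) gives the rate with $q=1/(p-1)$. It also shows that every limiting direction satisfies (3.1) in $\mathbb R^n$. Therefore $q\in Q(\bar x)$.

Finally, $G(w(x_k))\in\mathcal A(x_k)$ for $k\ge1$. If $\|G(x_k)\|=o(\|x_k-\bar x\|^p)$ along a subsequence, then (3.7) and Lemma 1(b) give a limiting direction of order greater than $p$. This is impossible. Since $pq=q+1$, the residual bound follows. □

Theorem 1 restricts all the algorithms to the same list of exponents. It leaves open whether a good direction could always select a fast one. The next theorem excludes this when the solution is unique.

**Theorem 2.** *Suppose that A1–A3 hold, $\mathcal D_*=\{\bar x\}$, and $Q(\bar x)\ne\emptyset$. Put $q_*=\min Q(\bar x)$, and fix the scalar parameters of Step 0 subject to (I1). There is an open set $U$, with $\bar x$ in the closure of $U\cap\mathcal D$, such that every run starting in $U$ satisfies*

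$$\|x_k-\bar x\|\asymp k^{-q_*},$$

*however the directions $d_k$ and the steps $\tau_k$ are chosen.*

*Proof.* Since $\bar x$ is the only zero of $\mathcal A$, all orders are finite. Their maximum $p_*$ exceeds $1$, and (3.1) holds trivially for it. Hence $q_*=1/(p_*-1)$.

Take the common constant $\Gamma$ from Lemma 6. Let $\bar r\le1$ be given by Lemma 3 for the product operator, with $p=p_*$ and $\varepsilon=1/14$. Put

$$U=\Big\{x:\ 0<\|x-\bar x\|<\bar r,\ \operatorname{dist}\Big(\frac{x-\bar x}{\|x-\bar x\|},K_{p_*}\Big)<\frac1{14}\Big\}.$$

By Lemma 1(a), $U$ contains points of $\mathcal D$ arbitrarily close to $\bar x$. For $x_0\in U$, Lemma 3 gives $\liminf k^{q_*}r_k>0$. The order in Lemma 4 must therefore be $p_*$, and the proof of Theorem 1 gives the conclusion. □

For analytic equations, the orders can be computed along straight lines. A related phenomenon is known for convex functions of finite type [19].

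**Theorem 3.** *Suppose that A1–A3 hold, $\bar x\in\mathcal D_*\cap\operatorname{int}\mathcal D$, and $G$ is real analytic near $\bar x$. Put $J=G'(\bar x)$, and let $e$ be a unit vector. If $Je\ne0$, then $\omega(e)=1$. If $Je=0$, then $\omega(e)$ is the order of vanishing of $t\mapsto e^TG(\bar x+te)$ at $t=0$. Consequently,*

$$Q(\bar x)\subseteq\{1/2,1/4,1/6,\dots\},\qquad |Q(\bar x)|\le\dim\ker J.$$

*If $G$ is polynomial, then every $q\in Q(\bar x)$ satisfies $1/q\le\deg G-1$.*

*Proof.* Let $\bar x=0$. Near zero, $\mathcal A(c)=\{G(w(c))\}$ and

$$\|G(w(c))\|\le\|G(c)\|\le(1+L)\|G(w(c))\|,$$

where $L$ is a local Lipschitz constant. We may therefore compute $\omega$ with $G$ in place of $\mathcal A$. The case $Je\ne0$ is then immediate.

Let $Je=0$, and let $m\in[2,\infty]$ be the order of vanishing of $e^TG(te)$. This function is non-decreasing, so $m$ is odd or infinite.

(i) *We show that $\omega(e)\le m$.* Otherwise, $m$ is finite, and Lemma 1(a) gives sequences $t\downarrow0$ and $c$ with $c/t\to e$ and $\|G(c)\|=o(t^m)$. Monotonicity yields

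$$0\le c^TG(sc)\le c^TG(c)=o(t^{m+1})\qquad(0\le s\le1).$$

Let $G_l$ be the homogeneous Taylor term of degree $l$. The polynomial $\sum_{l=1}^ms^lc^TG_l(c)$ differs from $c^TG(sc)$ by $O(t^{m+2})$. It is thus $o(t^{m+1})$ uniformly on $[0,1]$, and so are its coefficients. Hence $e^TG_m(e)=0$, contrary to the definition of $m$.

(ii) *We show that $\omega(e)>p$ for every real $p\in[1,m)$.* For $t\downarrow0$, solve

$$c+t^{1-p}G(c)=te.$$

Since $c^TG(c)\ge0$, we have $\|c\|\le t$ and $\|G(c)\|\le t^p$. Let $V$ be the matrix with columns $te$ and $c$. The mapping $H_t(y)=V^TG(Vy)$ is monotone on $\mathbb R^2$. If $\Pi_t$ is its Taylor polynomial of degree $\lceil p\rceil$ at zero, then $H_t-\Pi_t=o(t^{p+1})$ uniformly on bounded sets.

Put $\mu_t=\|\Pi_t\|+t^{p+1}$, using any fixed norm on the coefficients. Pass to a sequence along which $\Pi_t/\mu_t$ and $t^{p+1}/\mu_t$ converge. The limit $F=(F_1,F_2)$ of $\Pi_t/\mu_t$ is also the limit of $H_t/\mu_t$. It is a monotone polynomial mapping with $F(0)=0$. Since $p<m$, we have $F_1(s,0)=0$ for all $s$. Since $Je=0$, we have $\partial_1F(0)=0$.

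Monotonicity between $(s,0)$ and $y$ now reads

$$y_2F_2(s,0)+sF_1(y)\le y^TF(y).\tag{3.16}$$

Taking $y=(0,\pm1)$ shows that $F_2(s,0)$ grows at most linearly. It is a polynomial whose value and derivative vanish at zero, so it vanishes identically. Letting $s\to\pm\infty$ in (3.16) gives $F_1\equiv0$.

Suppose that $t^{p+1}/\mu_t\to0$. Then $\|F\|=1$. On the other hand, $0\le c^TG(sc)\le t^{p+1}$ for $s\in[0,1]$. Hence $F_2(0,s)=0$ on $[0,1]$, and thus for all $s$. Monotonicity between $(0,s)$ and $y$ gives $sF_2(y)\le y^TF(y)$ for all $s$. Therefore $F_2\equiv0$, a contradiction.

It follows that $\mu_t=O(t^{p+1})$. The identity $F_1(0,1)=0$ then gives $te^TG(c)=o(t^{p+1})$, and

$$\|te-c\|^2=t^{1-p}G(c)^T(te-c)\le t^{1-p}\,te^TG(c)=o(t^2).$$

Thus $c/t\to e$ and $\|G(c)\|=o(t^p)$. By Lemma 1(b), $\omega(e)>p$.

We have proved that $\omega(e)=m$. In particular, $\omega(-e)=\omega(e)$. Vectors satisfying (3.1) for distinct $p$ are therefore orthogonal, and they lie in $\ker J$. Finally, a finite $m$ is at most $\deg G$ when $G$ is polynomial. □

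The argument also applies outside the CGP framework. Recall that $T$ is *averaged* if $T=(1-\alpha)I+\alpha S$ for some $\alpha\in(0,1)$ and some nonexpansive $S$.

**Theorem 4.** *Let $T:\mathbb R^n\to\mathbb R^n$ be averaged, with a subanalytic graph and a fixed point. For each fixed point $\bar x$, there is a set $Q_T(\bar x)$ of at most $2n$ positive rational numbers with the following property. Every orbit $x_{k+1}=Tx_k$ converges to a fixed point $\bar x$, either linearly or with $\|x_k-\bar x\|\asymp k^{-q}$ for some $q\in Q_T(\bar x)$.*

*Proof.* Convergence is classical [16]. The mapping $F=I-T$ satisfies

$$2(F(x)-F(y))^T(x-y)\ge\alpha^{-1}\|F(x)-F(y)\|^2.$$

For $v=F(c)$, it follows that

$$\|x_{k+1}-c\|^2\le\|x_k-c\|^2-2v^T(x_k-c)-(\alpha^{-1}-1)\|F(x_k)\|^2+2\alpha^{-1}\|F(x_k)\|\,\|v\|.$$

Thus $x_k-\bar x$ is admissible for the tame operator $F(\bar x+\cdot)$. Apply Lemmas 1(d) and 4. □

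**Remark 2.** Theorem 4 covers cyclic projections onto closed convex semialgebraic sets with a common point. It also covers the Douglas–Rachford iteration for any semidefinite program with a KKT point, without strict complementarity or nondegeneracy assumptions.

## 4. Examples and application

### 4.1. Constrained nonlinear monotone equations

The following examples show the limits of the classification.

**Example 1 (the bound $2n$ is attained).** Choose distinct integers $p_1,\dots,p_{2n}\ge2$. Let $\mathcal D=\mathbb R^n$, and let the $i$th component of $G$ be

$$\max\{s,0\}^{p_{2i-1}}-\max\{-s,0\}^{p_{2i}},$$

where $s$ is the $i$th coordinate. Take $\tau=0$ and $d_k=-G(x_k)$. A run starting near zero on a coordinate half-axis stays on that half-axis and satisfies

$$\|x_{k+1}\|=\|x_k\|-\gamma t_k\|x_k\|^{p_j},\qquad t_k\in[t_*,\varsigma],$$

for the corresponding $j$. Hence all $2n$ exponents $1/(p_j-1)$ occur.

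**Example 2 (every positive rational exponent occurs).** Let $G(a,b)=(0,b)$ and $\mathcal D=\{(a,b):b\ge|a|^m\}$, where $m>1$ is rational. The only solution is zero. At the boundary point $(t,t^m)$ with $t>0$,

$$\mathcal A(t,t^m)=\{(0,t^m/2)+\mu(mt^{m-1},-1):\mu\ge0\}.$$

The least norm in this set is of order $t^{2m-1}$. At an interior point, the norm is $b/2$. Thus $\omega(\pm1,0)=2m-1$, all other directions have order $1$, and $Q(0)=\{1/(2m-2)\}$. Theorem 2 shows that this exponent is attained. The interior assumption in Theorem 3 therefore cannot be dropped, even for linear $G$.

**Example 3 (the directions need not converge).** Let $\mathcal D=\mathbb R^2$ and $G(x)=\|x\|^2(x+Sx)$, where $S$ is the rotation by $\pi/2$. In the polar frame, the symmetric part of $G'(x)$ is

$$\|x\|^2\begin{pmatrix}3&1\\1&1\end{pmatrix},$$

so $G$ is monotone. Take $\tau=0$ and a small $x_0\ne0$. Then $x_{k+1}=x_k-\lambda_kG(x_k)+O(\|x_k\|^5)$. Hence $\|x_k\|\asymp k^{-1/2}$, while the polar angle decreases by amounts of order $1/k$. Every unit vector is a limiting direction. This cannot happen for analytic gradient flows [11].

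**Example 4 (Theorem 1(a) needs a bound on the inertia).** Let $G(x)=x$ on $\mathcal D=\mathbb R$, so that $Q(0)=\emptyset$. Take $d_k=-y_k$, $\varsigma=0.9$, $\sigma\kappa_2\le0.1$, $\gamma=1.9$, and $x_0\ne0$. Use the rule of [1] with $\tau=1/2$, namely $\tau_k=\min\{1/2,(k|\Delta_k|)^{-2}\}$. Then $x_{k+1}=-0.71y_k$. The signs alternate, and for $k\ge1$,

$$|x_{k+1}|=0.71\big((1+\tau_k)|x_k|+\tau_k|x_{k-1}|\big).$$

If $\tau_k=1/2$, then $|x_{k+1}|\ge|x_k|$. Otherwise, $|x_k|+|x_{k-1}|>\sqrt2/k$, and

$$|x_{k+1}|\ge0.71^2\max\{|x_k|,|x_{k-1}|\}\ge\frac1{3k}.$$

By induction, $|x_{k+1}|\ge\min\{|x_1|,1/(3k)\}$. Here large safeguarded inertia destroys linear convergence.

### 4.2. Application to impulse noise image restoration

The restoration functional in [1] is a sum of Huber functions of pixel differences. Its gradient $G$ is monotone, continuous, and piecewise affine. Let $\mathcal D$ be a polyhedron containing a zero of $G$.

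Near any solution $\bar x$, the graph of $\mathcal A(\bar x+\cdot)$ coincides with a cone. Hence $\Phi(e,\varepsilon,t)$ is linear in $t$ for small $t$. Every order is then $1$ or $\infty$, and $Q(\bar x)=\emptyset$. By Theorem 1, every run satisfying (I1) converges linearly, for every noise pattern and even if the restored image is not unique. This includes the parameters used in [1], and agrees with what polyhedral error bounds predict.

## 5. Conclusions

We classified the convergence rates of CGP algorithms with moderate inertia on solvable, locally Lipschitz, subanalytic monotone equations. Each run is linear or has an exact rational order, taken from a list of at most $2n$ exponents fixed by the equation and the limit point. When the solution is unique and the list is non-empty, no direction satisfying (2.1) avoids the slowest order on an open set of initial points. To improve that order there, one must leave this class of algorithms rather than change the conjugate coefficient.

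The results do not compare constants or linear convergence factors, where the coefficient may still matter. They also leave open the case of merely continuous $G$, and the exact rates of those runs with large safeguarded inertia whose error is $O(k^{-1/2})$.
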